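# Minimax Rates for Mediation Analysis with Binary Mediators Missing Not at Random under an Additive Risk Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Luo, Wang and Geng (2026) gave conditions that identify the natural direct and indirect effects of parallel mediators under four missing not at random (MNAR) mechanisms. This paper determines how accurately those effects can be estimated. We consider $n$ units, a randomized treatment, $d\ge2$ binary mediators that are independent given treatment, and a binary outcome with additive risk. We assume positivity, bounded effect modification and the absence of a single dominant mediator, and we allow arbitrarily small effects. If the missingness of a mediator depends only on its own value, the minimax error has the complete-data order $\sqrt{d/n}$. The order becomes $d/\sqrt{n\log d}$ if missingness may also depend on the treatment, $n^{-1/3}+\sqrt{d/n}$ if it may instead depend on the outcome, and $\sqrt d\,n^{-1/6}$ if it may depend on both. Each rate is capped at one. The logistic missingness model that Jin et al. impose in the last case does not improve its rate.

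## 1. Introduction

A mediation study asks how much of a treatment effect passes through intermediate variables. Pearl (2001) and Imai, Keele and Yamamoto (2010) gave conditions that identify natural direct and indirect effects from complete data. Taguri, Featherstone and Cheng (2018) and Xia and Chan (2022) treated several mediators with no causal order. Mediators are often incompletely recorded, however, and the chance of recording one may depend on its value.

Work on this problem has concentrated on identification. Ma, Geng and Hu (2003) and Li et al. (2023) identified models in which variables affect their own missingness, using the dependence among those variables. Zuo et al. (2025) treated one MNAR mediator and noted that its indirect effect can remain identified when the mediator is unrelated to the outcome. Jin et al. (2026) treated two parallel mediators under four mechanisms. Missingness depends on the mediator alone, on the mediator and treatment, on the mediator and outcome, or on all three. They use rank or relevance conditions for the first three mechanisms and a logistic missingness model for the fourth.

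Less is known about attainable accuracy. Li et al. (2023), Shan, Li and Ai (2026) and Wang, Liu and Luo (2026) obtained asymptotic normality at a fixed law in related MNAR models. Rotnitzky et al. (2000) showed that singular information can produce rates such as $n^{-1/6}$. Bücker (2026) studied shadow variables of vanishing relevance, and Song (2026) studied minimax slope estimation under weak Gaussian selection. Ma et al. (2024) and Verchand et al. (2026) derived minimax bounds under MNAR contamination. To our knowledge, no minimax rate has been published for mediation effects under the four mechanisms.

To see the difficulty, suppose that missingness may depend on the mediator, treatment and outcome. An association between one recorded mediator and the outcome could then be due entirely to nonresponse. The remaining information lies in the dependence among mediators that is created by conditioning on the outcome. If their effects have size $s$, this dependence has size $s^2$, and its leading term is unchanged when every effect changes sign. The sign of the indirect effect becomes visible only at order $s^3$.

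We prove matching upper and lower bounds for all four mechanisms, jointly in the sample size $n$ and the number of mediators $d$. For binary variables under Assumptions 1–4 below, which include additive risk, the results are as follows.

| Missingness of $M_i$ may depend on | Minimax error (capped at 1) | Rate for $d=2$ | Uniform consistency is possible if and only if |
|---|---|---|---|
| $M_i$ | $\sqrt{d/n}$ | $n^{-1/2}$ | $n\gg d$ |
| $M_i$, treatment | $d/\sqrt{n\log d}$ | $n^{-1/2}$ | $n\gg d^2/\log d$ |
| $M_i$, outcome | $n^{-1/3}+\sqrt{d/n}$ | $n^{-1/3}$ | $n\gg d$ |
| $M_i$, treatment, outcome | $\sqrt d\,n^{-1/6}$ | $n^{-1/6}$ | $n\gg d^3$ |

Several tools come from earlier work. Approximation and moment matching for nonsmooth functionals were developed by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Wu and Yang (2016). Recovering a vector from off-diagonal second moments and a third moment is familiar in latent class analysis; see Jaffe, Nadler and Kluger (2015). Evans and Didelez (2015) used marginal independence to correct for selection on a collider.

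Section 2 gives the assumptions, and Section 3 defines the missingness models and the risk. Section 4 states the four rates. Section 5 treats parametric modelling and model selection, and Section 6 discusses limitations. All proofs are in the Supplementary Materials below.

## 2. Notation and assumptions

There are $n$ independent and identically distributed units. Each has a treatment $T\sim\mathrm{Bernoulli}(1/2)$, mediators $M=(M_1,\ldots,M_d)\in\{0,1\}^d$ with $d\ge2$, and an outcome $Y\in\{0,1\}$. We work without covariates. Put $\mu_t=E(Y\mid T=t)$ and $p_{it}=P(M_i=1\mid T=t)$.

We adopt the no-confounding and cross-world conditions of Jin et al. (2026), with $d$ mediators. Under these conditions **the mediators are mutually independent given $T$**, and the natural indirect effect (NIE) is
$$
\theta=\sum_m E(Y\mid T=1,M=m)\{P(M=m\mid T=1)-P(M=m\mid T=0)\}.
$$
The natural direct effect (NDE) is $\mu_1-\mu_0-\theta$. Fix $\kappa\in(0,1/10]$.

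**Assumption 1 (Additive risk).** $P(Y=1\mid T=t,M=m)=\mu_t+\sum_i\beta_{it}(m_i-p_{it})$.

**Assumption 2 (Positivity).** Every $p_{it}$ and every $P(Y=1\mid T=t,M=m)$ lies in $[\kappa,1-\kappa]$. Given $(T,M,Y)$, each mediator is recorded with probability at least $\kappa$.

**Assumption 3 (Bounded effect modification).** Each $\beta_{i1}$ lies between $\kappa\beta_{i0}$ and $\beta_{i0}/\kappa$.

**Assumption 4 (No dominant mediator).** $\beta_{it}^2\le(1-\kappa)\sum_j\beta_{jt}^2$ for all $i$ and $t$.

Under Assumption 1, $\theta=\sum_i\beta_{i1}(p_{i1}-p_{i0})$. Assumptions 3 and 4 restrict only relative sizes, so the effects may be arbitrarily small or all zero. Remarks 2 and 3 explain why these two assumptions are present.

Throughout, $c$, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$.

## 3. Missing data mechanisms

Let $R_i=1$ if $M_i$ is recorded and $R_i=0$ otherwise. Put $O_i=M_i$ in the first case and $O_i=*$ in the second. We observe $(T,Y,O_1,\ldots,O_d)$. As in Jin et al. (2026), the $R_i$ are independent given $(T,M,Y)$, and
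$$
P(R_i=1\mid T=t,M=m,Y=y)=r_{ity}(m_i).
$$
The four mechanisms differ in whether $r_{ity}$ may vary with $t$ and $y$. Let $\mathcal P_k$ be the set of laws satisfying Assumptions 1–4 and Mechanism $k$. Define
$$
\mathcal R_n(\mathcal P)=\inf\Big\{\rho:\ \text{some }\hat\theta\text{ satisfies }\sup_{P\in\mathcal P}P\big(|\hat\theta-\theta(P)|>\rho\big)\le0.05\Big\},
$$
where estimators may be randomized. This is the smallest half-length of a fixed-length 95% confidence interval that is valid over $\mathcal P$.

## 4. Minimax rates under MNAR mechanisms

The theorems hold for all $n\ge1$ and $d\ge2$. They also hold for the NDE, because $\mu_1-\mu_0$ is estimable at rate $n^{-1/2}$ and is held fixed in the proofs of their lower bounds.

### 4.1 Minimax rate under MNAR mechanism 1

**Mechanism 1.** $r_{ity}$ depends on neither $t$ nor $y$.

Here the ratios $p_{i0}/p_{i1}$ and the products $\beta_{i1}p_{i1}$ are smooth functions of the observed law, even where $p_{i1}$ is not identified.

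**Theorem 1.** *Under Assumptions 1–4 and Mechanism 1,*
$$\mathcal R_n(\mathcal P_1)\asymp\min\{1,\sqrt{d/n}\}.$$

**Remark 1.** The lower bound holds with complete data. The upper bound uses only Assumptions 1 and 2, and so requires no rank condition.

### 4.2 Minimax rate under MNAR mechanism 2

**Mechanism 2.** $r_{ity}$ does not depend on $y$.

The prevalence $p_{i0}$ must now be recovered by dividing by the mediator–outcome association in the control arm. That association may be small, and the resulting biases accumulate over mediators.

**Theorem 2.** *Under Assumptions 1–4 and Mechanism 2,*
$$\mathcal R_n(\mathcal P_2)\asymp\min\{1,d/\sqrt{n\log d}\}.$$

**Remark 2.** The upper bound does not use Assumption 4. If Assumption 3 is removed, the NIE is not identified.

### 4.3 Minimax rate under MNAR mechanism 3

**Mechanism 3.** $r_{ity}$ does not depend on $t$.

The corresponding denominator is the treatment–mediator association given the outcome. When it vanishes, the mediator contributes only $O(\beta_{i1}^2)$ to the NIE.

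**Theorem 3.** *Under Assumptions 1–4 and Mechanism 3,*
$$\mathcal R_n(\mathcal P_3)\asymp\min\{1,n^{-1/3}+\sqrt{d/n}\}.$$

**Remark 3.** Mechanism 3 is harder than Mechanism 2 for fixed $d$, but it permits consistent estimation with many more mediators. If Assumption 4 is removed, the NIE is not identified.

### 4.4 Minimax rate under MNAR mechanism 4

**Mechanism 4.** $r_{ity}$ may depend on both $t$ and $y$.

For this mechanism Jin et al. (2026) add the following model.

**Assumption 5 (Logistic missingness).** $\operatorname{logit}\{1-r_{ity}(m)\}=\alpha_{i0}+\alpha_{iM}m+\alpha_{iT}t+\alpha_{iY}y$.

Let $\mathcal P_4^{\mathrm L}$ consist of the laws in $\mathcal P_4$ that satisfy Assumption 5.

**Theorem 4.** *Under Assumptions 1–4 and Mechanism 4, with or without Assumption 5,*
$$\mathcal R_n(\mathcal P_4)\asymp\mathcal R_n(\mathcal P_4^{\mathrm L})\asymp\min\{1,\sqrt d\,n^{-1/6}\}.$$

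**Remark 4.** The upper bound implies that the NIE is identified throughout $\mathcal P_4$, with no model for the response probabilities. The lower bound comes from two explicit laws that satisfy Assumption 5. For $n\le d^3$, their NIEs have opposite signs and are bounded away from zero, yet every test between them has error probabilities summing to at least $1/2$.

## 5. Parametric modelling and model selection

The simulations of Jin et al. (2026) use a logistic outcome regression. The lower bound of Theorem 4 persists for such a regression, even if all mediators are known to share one coefficient.

**Proposition 1.** *Let $\mathcal L$ be the set of laws with independent mediators given $T$ that satisfy Mechanism 4, Assumptions 2 and 5, and*
$$\operatorname{logit}P(Y=1\mid T=t,M=m)=\gamma_0+\gamma_Tt+\gamma_M\textstyle\sum_i m_i .$$
*Then $\mathcal R_n(\mathcal L)\gtrsim\min\{1,\sqrt d\,n^{-1/6}\}$.*

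Their application selects a mechanism by likelihood ratio tests. One might hope that selection gives short intervals when a simple mechanism holds, while retaining coverage under Mechanism 4. This is impossible over $\mathcal P_4$.

**Proposition 2.** *For every $n$ and $d\ge2$ there is a law in $\mathcal P_1$, with mediators missing completely at random, that has the following property. Any confidence interval with coverage at least 95% over $\mathcal P_4$ has length at least $c\min\{1,\sqrt d\,n^{-1/6}\}$ with probability at least $0.4$ under that law.*

## 6. Discussion

Under Assumptions 1–4 the NIE is identified under all four mechanisms, but the sample size needed to estimate it ranges from order $d$ to order $d^3$. In this model, excluding an effect of treatment on missingness is what keeps the sample size linear in $d$.

The lower bounds extend to any larger model, including models with interactions or covariates. The upper bounds are proved only for additive risk without covariates. The estimators for Mechanisms 3 and 4 search over the model, and we make no claim about their computational cost.

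The rates describe the worst case, which involves small individual effects. They are compatible with root-$n$ asymptotics at a fixed regular law and do not measure the error in any particular data analysis.

## Supplementary Materials

### S1. Preliminaries

A *stratum* is a value $g=(t,y)$ of $(T,Y)$, written $ty$ in subscripts. Norms are Euclidean or operator norms. Put
$$
q_{ig}=P(M_i=1\mid g),\quad a_{ig}(m)=P(O_i=m\mid g),\quad b_{it}=q_{it1}-q_{it0},\quad \delta_{ig}=q_{ig}-p_{it}.
$$
Conditioning on $Y$, and computing $\operatorname{Cov}(M_i,Y\mid T=t)$ in two ways, gives
$$
p_{it}=q_{it0}+\mu_tb_{it},\qquad \beta_{it}=\frac{\mu_t(1-\mu_t)}{p_{it}(1-p_{it})}\,b_{it},\qquad \delta_{ig}=(y-\mu_t)b_{it}. \tag{S1}
$$
A law can therefore be specified by $(\mu,q,r)$, and
$$
\theta=\sum_iW_ib_{i1},\qquad W_i=\frac{\mu_1(1-\mu_1)(p_{i1}-p_{i0})}{p_{i1}(1-p_{i1})}. \tag{S2}
$$
Assumption 2 gives $q_{ig}\in[\kappa^2,1-\kappa^2]$, $a_{ig}(m)\ge\kappa^3$ for $m=0,1$, $|b_{it}|\asymp|\beta_{it}|\asymp|\delta_{ig}|$ and $\sum_i|\beta_{it}|\le1$.

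Let $S(q)=(-1/(1-q),\,1/q)$, with entries indexed by $m=0,1$. Define
$$
z_{ig}=\delta_{ig}S(q_{ig}),\qquad \psi_{ig}(o)=E\{z_{ig}(M_i)\mid O_i=o,g\}.
$$
Then $\psi_{ig}$ has mean zero in stratum $g$, equals $z_{ig}$ on $\{0,1\}$, and is $O(|\beta_{it}|)$.

**Lemma 1.** *In stratum $g$, the density of $O$ relative to the product of its marginals is*
$$
f_g(o)=1-\sum_{I\subset\{1,\ldots,d\},\ |I|\ge2}(-1)^{|I|}(|I|-1)\prod_{i\in I}\psi_{ig}(o_i).
$$

*Proof.* Let $P_i$ and $Q_i$ be the Bernoulli laws with means $p_{it}$ and $q_{ig}$. By Bayes' rule and additivity, the law of $M$ given $g$ is
$$\bigotimes_iP_i+\sum_i(Q_i-P_i)\otimes\bigotimes_{j\ne i}P_j.$$
Since $P_i=(1-z_{ig})Q_i$, its density relative to $\bigotimes_i Q_i$ is
$$
\prod_i(1-z_{ig})+\sum_iz_{ig}\prod_{j\ne i}(1-z_{jg})=\sum_I(-1)^{|I|}(1-|I|)\prod_{i\in I}z_{ig}.
$$
Take the conditional expectation given $O$ under $\bigotimes_i Q_i$ with the same response probabilities. Under that law the pairs $(M_i,O_i)$ are independent, which gives the formula. ∎

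**Lemma 2.** *If $z=\delta S(q)$ and $z'=\delta'S(q')$ with $q,q'\in[\kappa^2,1-\kappa^2]$, then $|\delta-\delta'|+|\delta||q-q'|\lesssim\|z-z'\|$.*

*Proof.* The inner product of $z-z'$ with $(1-q',q')$ is $\delta(q'-q)/\{q(1-q)\}$. Also $\delta-\delta'=(q-q')\delta/q+q'\{z(1)-z'(1)\}$. ∎

**Conventions for upper bounds.** We may assume that $d\le n$ and that $n$ exceeds a constant, since otherwise $\hat\theta=0$ suffices. With probability at least $0.99$, every stratum has at least $\kappa n/4$ units and the sample proportions satisfy $|\hat\mu_t-\mu_t|\le C/\sqrt n$. We condition on values of $(T,Y)$ for which this holds. We then form a fixed number of independent folds, each with $2N$ units from every stratum, where $N\asymp n$.

Each proof uses a bounded number of further events. Their total failure probability is made smaller than $0.04$ by enlarging constants, and "with high probability" has this meaning. Put
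$$
\epsilon=\sqrt{d/n},\qquad \eta=\epsilon+n^{-1/3}.
$$

**Lemma 3.** *Suppose that each $H_i$ depends only on the records of $O_i$ and on its own independent randomization. Then $\operatorname{Var}(\sum_iH_i)\lesssim\sum_i\operatorname{Var}(H_i)$.*

*Proof.* Put $s_i=|\beta_{i0}|+|\beta_{i1}|$. By Lemma 1, a single pair $(O_i,O_j)$ has density $1-\psi_{ig}\psi_{jg}$ relative to the product of its marginals. Its maximal correlation is therefore $O(s_is_j)$. For independent pairs, the maximal correlation between the two resulting sequences is the largest of the individual maximal correlations (Witsenhausen, 1975). Hence the covariances sum to at most $C\{\sum_is_i\operatorname{sd}(H_i)\}^2$. Apply the Cauchy–Schwarz inequality and $\sum_i s_i^2\le4$. ∎

**Lemma 4.** *Suppose that $r_{ig}=r_{ig'}$ for two distinct strata. Put $q=q_{ig}$ and*
$$x=a_{ig}(0)a_{ig'}(1)-a_{ig}(1)a_{ig'}(0),\qquad u=a_{ig}(1)\{a_{ig}(0)-a_{ig'}(0)\}.$$
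*Then $|x|\asymp|q_{ig'}-q_{ig}|$ and $u=xq$. One fold gives unbiased estimators $\hat x$ and $\hat u$, each an average of $N$ independent and identically distributed variables in $[-1,1]$. If $x\neq0$, the ratio $\check q=\hat u/\hat x$, truncated to $[0,1]$ and set to zero when $\hat x=0$, satisfies*
$$|E\check q-q|+E(\check q-q)^2\lesssim 1/(nx^2).$$

*Proof.* Substitution gives $x=r_{ig}(0)r_{ig}(1)(q_{ig'}-q_{ig})$ and $u=xq$. Divide the fold into $N$ blocks with two units from each stratum. In each block, estimate every product of probabilities by a product of indicators from distinct units.

Put $v=(\hat u-u,\hat x-x)/x$. Then $|\check q-q|\lesssim\|v\|$ and $|\check q-q-(v_1-qv_2)|\lesssim\|v\|^2$. These follow from Taylor's theorem when $\|v\|\le c$, and from boundedness of $\check q$ otherwise. Take expectations. ∎

**Convention for lower bounds.** Suppose that one prior gives probability at least $0.9$ to laws in $\mathcal P$ with $\theta\ge\theta_0+\rho$, and another does the same for $\theta\le\theta_0-\rho$. If the two induced sample distributions have total variation distance at most $1/2$, then $\mathcal R_n(\mathcal P)\ge\rho$. Indeed, a more accurate estimator would give a test whose errors sum to at most $0.3$. For two fixed laws, it suffices that their single-unit $\chi^2$ divergence be at most $c/n$.

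### S2. Proof of Theorem 1

*Lower bound.* Take complete data with $\mu_t=1/2$, $p_{i0}=2/5$, $p_{i1}=3/5$, and all $\beta_{it}$ equal to $s$ or all equal to $-s$. Let $s=c\min\{1/d,(nd)^{-1/2}\}$. Both laws belong to every $\mathcal P_k$. Their $\chi^2$ divergence is $O(ds^2)$, and their NIEs are $\pm ds/5$.

*Upper bound.* Hold $q$ fixed and replace $\mu$ by $\hat\mu$ in (S1) and (S2). This changes $\theta$ by $O(n^{-1/2})$, because $\sum_i|b_{i1}|\lesssim1$. The identities below are algebraic in $(\mu,q,r)$, so in this section and the next we may treat $\mu$ as known.

Put $\bar a_{it}=(1-\mu_t)a_{it0}+\mu_ta_{it1}$. Under Mechanism 1 or 2,
$$
\begin{aligned}
\beta_{i1}p_{i1}&=\mu_1(1-\mu_1)\{a_{i10}(0)-a_{i11}(0)\}/\bar a_{i1}(0),\\
\beta_{i1}(1-p_{i1})&=\mu_1(1-\mu_1)\{a_{i11}(1)-a_{i10}(1)\}/\bar a_{i1}(1).
\end{aligned} \tag{S3}
$$
Under Mechanism 1 we also have $p_{i0}/p_{i1}=\bar a_{i0}(1)/\bar a_{i1}(1)$. The $i$th term of $\theta$, namely $\beta_{i1}p_{i1}(1-p_{i0}/p_{i1})$, is thus a rational function of the $a_{ig}(m)$ whose denominators are bounded away from zero.

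Extend this function so that its first two derivatives are bounded, and substitute sample frequencies. Each term has bias and variance $O(1/n)$. By Lemma 3 the sum has mean squared error $O(d^2/n^2+d/n)=O(d/n)$. ∎

### S3. Proof of Theorem 2

*Upper bound.* The preceding argument estimates $\sum_i\beta_{i1}p_{i1}$ within $O(\epsilon)$. It remains to estimate $\sum_i\beta_{i1}q_{i0y}$ for each $y$.

Fix $i$ and $y$, and write $\beta=\beta_{i1}$. Apply Lemma 4 with $g=(0,y)$ and $g'=(0,1-y)$. Assumption 3 gives $|\beta|\lesssim|x|$. Adding the two identities in (S3) gives an estimator $\hat\beta$ with bias and variance $O(1/n)$.

Let $Z_1,\ldots,Z_N$ be the variables with mean $x$ from Lemma 4. Let $J$ be Poisson with mean $N/2$, drawn independently for each mediator. With $A=c\sqrt{n\log d}$, define
$$
\hat\phi=1\{J\le N\}\int_0^A\Big(1-\frac sA\Big)\operatorname{Im}\prod_{l\le J}\Big(1+\frac{2\sqrt{-1}\,sZ_l}{N}\Big)\,ds .
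$$
If the sequence $Z_l$ is continued indefinitely, the product has mean $e^{\sqrt{-1}sx}$ and mean squared modulus at most $e^{2A^2/N}\le d^{1/4}$. By Cauchy–Schwarz, the indicator changes the mean of the integral by at most $Ad^{1/8}e^{-cn}=O(1/A)$. Integrating $(1-s/A)\sin(sx)$ therefore gives
$$
xE\hat\phi=1-\frac{\sin Ax}{Ax}+O(1/A),\qquad E\hat\phi^2\le A^2d^{1/4}, \tag{S4}
$$
where the fraction equals one at $x=0$.

Compute $\hat\beta,\hat x,\hat u,\hat\phi$ and $\check q$ on five different folds. Put $\ell=d^{1/16}/\sqrt n$ and
$$
\hat q=\check q\,1\{|\hat x|>\ell\}+\hat u\hat\phi\,1\{|\hat x|\le\ell\}.
$$
By (S4), $|E\hat q|\lesssim1$ and $|x|\,|E(\hat u\hat\phi)-q|\lesssim1/A$. Moreover,
$$
|x|\,|E\check q-q|\,P(|\hat x|>\ell)\lesssim 1/(n\ell)\lesssim1/A .
$$
This follows from Lemma 4 if $|x|\ge\ell/2$, and from Chebyshev's inequality otherwise. Thus $\hat\beta\hat q$ has bias $O(1/A)$.

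For the variance, Lemma 4 gives $E(\hat\beta\check q-\beta q)^2\lesssim1/n$. Put $\pi=P(|\hat x|\le\ell)$. Since $E(\hat x-x)^4\lesssim n^{-2}$, we have $\pi x^4\lesssim\ell^4$ and hence $\pi x^2\lesssim\ell^2$. Therefore
$$
E(\hat\beta\hat q-\beta q)^2\lesssim n^{-1}+\pi\{(x^2+n^{-1})^2A^2d^{1/4}+x^2\}\lesssim \frac{d^{1/2}\log d}{n}.
$$
By Lemma 3, the sum over mediators has mean squared error
$$O\{d^2/A^2+d^{3/2}(\log d)/n\}=O\{d^2/(n\log d)\}.$$

*Lower bound.* Section S2 covers bounded $d$, so let $d$ be large. Put $K=\lceil2\log d\rceil$ and $\mathcal E=\{x:1/(4K)\le|x|\le1\}$.

For a polynomial $Q$ of degree at most $K$, Bernstein's inequality gives $|Q'(x)|\le2K\max_{[-1,1]}|Q|$ when $|x|\le1/4$. Hence $\max_{[-1,1]}|Q|\le2\max_{\mathcal E}|Q|$. By the Hahn–Banach and Riesz theorems, some signed measure $\omega$ on $\mathcal E$, of total variation at most two, satisfies $\int Q\,d\omega=Q(0)$ for all such $Q$.

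The signed measure $\omega(dx)/(8Kx)$ has total variation at most one. Draw $\xi$ from its absolute value, putting any remaining mass at zero, and let $\tau\in\{-1,1\}$ be the sign of the measure at $\xi$. Then
$$
E(\tau\xi)=\frac1{8K},\qquad E(\tau\xi^k)=0\quad(2\le k\le K),\qquad E|\xi|\le\frac1{4K}. \tag{S5}
$$
Take independent copies $(\xi_i,\tau_i)$ and independent fair signs $\sigma_i$. With $L=c\min\{\sqrt{K/n},K/d\}$, define priors $\Pi_+$ and $\Pi_-$ by
$$
\mu_t=p_{i1}=\tfrac12,\quad p_{i0}=\tfrac12-\tfrac{\sigma_i}{10},\quad \beta_{i0}=L\xi_i,\quad \beta_{i1}=L\xi_i\big(1\pm\tfrac{\sigma_i\tau_i}2\big),\quad r_{ity}(m)=\frac1{4P(M_i=m\mid T=t)} .
$$
Assign an arbitrary fixed law to parameter values that do not define probabilities.

Let $G_i$ be the event $\sum_{j\ne i}|\xi_j|\le d/K$. By Hoeffding's inequality it fails with probability at most $e^{-d/K^2}$. On $G_i$, all outcome risks lie within $3c$ of $1/2$, whatever the $i$th parameters are. Also, $\sum_i\xi_i^2$ has terms bounded by one and mean at least $d/(64K^2)$, so it tends to infinity in probability. Assumptions 1–4 therefore hold with probability tending to one.

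Under $\Pi_\pm$, the NIE has mean $\pm dL/(160K)$ and variance at most $dL^2/K$. Thus $\pm\theta\ge dL/(320K)$ with probability tending to one. This separation has the required order, and it remains to bound the total variation distance.

Given $T$, the $O_i$ are independent with probabilities $(1/4,1/4,1/2)$ on $(0,1,*)$. Define $h_1=(-1/2,1/2,0)$ and $h_2=(1,1,-1)$ on these three values. Then
$$
P(Y=1\mid T=t,O)=\tfrac12+\sum_i\beta_{it}\{h_1(O_i)+(\tfrac12-p_{it})h_2(O_i)\}. \tag{S6}
$$
The observed density is therefore affine in the vector
$$v_i=\big(\beta_{i0},\ \beta_{i0}(\tfrac12-p_{i0}),\ \beta_{i1}-\beta_{i0}\big)=L\xi_i\,(1,\ \sigma_i/10,\ \pm\sigma_i\tau_i/2).$$
The mean of a monomial in $v_i$ can differ between the priors only if its last two exponents are both odd. Its degree is then at least two, so (S5) shows that all moments up to order $K$ agree.

Change the prior one coordinate at a time. At step $i$, condition on the other coordinates and suppose that $G_i$ holds. The single-unit density is $f_0(1+\langle v_i,H\rangle)$, where $f_0$ is the density at $v_i=0$ and $H$ is bounded with mean zero under $f_0$. Expand the product over units. Terms belonging to different sets of units are orthogonal in $L^2(f_0^{\otimes n})$. The squared distance between the two mixed likelihood ratios is thus at most
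$$
4\sum_{k>K}\binom nk(CL^2)^k\le4\sum_{k>K}(eCnL^2/K)^k\le e^{-2K},
$$
provided that $c$ is small. Summing over the $d$ steps bounds the total variation distance by $d(e^{-K}+e^{-d/K^2})$, which tends to zero. ∎

*Proof of Remark 2.* In (S6), take $\beta_{i0}=0$, $\beta_{i1}=1/(4d)$ and $p_{i1}=1/2$. The choices $p_{i0}\equiv2/5$ and $p_{i0}\equiv3/5$ give the same observed law, with NIEs $1/40$ and $-1/40$. ∎

### S4. A fitted law for Mechanisms 3 and 4

Primes denote the parameters of a fitted law $P'$. Put
$$e_i=\sum_t\big\{|b_{it}-b_{it}'|+|b_{i1}|\,|p_{it}-p'_{it}|\big\}.$$

**Lemma 5.** *Let $k\in\{3,4\}$ and $P\in\mathcal P_k$. From two folds one can choose $P'\in\mathcal P_k$ such that, with high probability,*
$$
\max_t|\mu_t-\mu'_t|\lesssim n^{-1/2},\qquad \max_{i,g,m}|a_{ig}(m)-a'_{ig}(m)|\lesssim\epsilon,\qquad \sum_i(|b_{i1}|+|b'_{i1}|)\,e_i\lesssim\eta .
$$

*Proof.* Let $z_g\in\mathbb R^{2d}$ collect the $z_{ig}$. Assumption 3 gives $\|z_{ig}\|\asymp|b_{i1}|$ in every stratum. Since $b_{it}=\delta_{it1}-\delta_{it0}$ and $p_{it}=q_{ig}-\delta_{ig}$, Lemma 2 gives $e_i\lesssim\sum_g\|z_{ig}-z'_{ig}\|$. By Cauchy–Schwarz, the last assertion follows once we show that
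$$
(\|z_g\|+\|z_g'\|)\,\|z_g-z'_g\|\lesssim\eta\quad\text{for every }g. \tag{S7}
$$

*Step 1: first and second moments.* Let $V\in\{0,1\}^{2d}$ have entries $V_{im}=1\{O_i=m\}$. In each stratum, the law of $M$, and hence that of $O$, has density at most $1/\kappa$ relative to a product law. By Hoeffding's inequality, every unit linear form in $V-EV$ is sub-Gaussian with a bounded parameter. For such vectors with $d\lesssim N$, the sample mean and covariance have error $O(\sqrt{d/N})$ with high probability (Vershynin, 2012, Remark 5.40).

Let $\mathcal C$ consist of the laws in $\mathcal P_k$ that meet two conditions:

- each $\mu_t$ is within $C/\sqrt n$ of $\hat\mu_t$;
- in every stratum, the mean and covariance of $V$ are within $C\epsilon$ of their first-fold estimates.

With high probability $P\in\mathcal C$, which we now assume. Any $P'\in\mathcal C$ then satisfies the first two assertions. Choose a preliminary law $P^\circ\in\mathcal C$, and put $B=(\sum_i\beta_{i1}^{\circ2})^{1/2}\le1$.

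Within stratum $g$, put $U_{im}=V_{im}/a^\circ_{ig}(m)-1$. For each law in $\mathcal C$, put $w_{im}=z_{ig}(m)a_{ig}(m)/a^\circ_{ig}(m)$. Then
$$\|EU\|\lesssim\epsilon,\qquad \|w_i\|\asymp|\beta_{i1}|,\qquad \|w-z_g\|\lesssim\epsilon\|z_g\|.$$
For a set $I$ of mediators, Lemma 1 gives $\operatorname{Cov}(U_I,U_{I^c})=-w_Iw_{I^c}^\top$. Any two laws in $\mathcal C$ therefore satisfy
$$
\|w_Iw_{I^c}^\top-w'_Iw_{I^c}'^\top\|\lesssim\epsilon\quad\text{for every }I. \tag{S8}
$$

*Step 2: a partition.* Consider a law with $\beta\ne0$. If some mediator $l$ carries at least one sixth of $\sum_i\beta_{i1}^2$, take $I_1=\{l\}$ and $I_2=I_1^c$. By Assumption 4, $I_2$ carries a share of at least $\kappa$. Otherwise, adding mediators one at a time gives a partition $I_1,I_2,I_3$ in which each set carries at least one sixth.

In both cases $\|w_{I_1}\|\|w_{I_1^c}\|\gtrsim\|w\|^2$. Thus (S8) implies $\|w\|^2\lesssim\|w'\|^2+\epsilon$ for any two laws in $\mathcal C$.

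Fix a large constant $C_0$. If $B^2\le C_0\eta$, then $P'=P^\circ$ satisfies (S7). Suppose from now on that $B^2>C_0\eta$, so that $\|w\|\asymp B$ throughout $\mathcal C$. Use the partition belonging to $P^\circ$, and put
$$
\alpha_j=w^\circ_{I_j}/\|w^\circ_{I_j}\|,\qquad F_j=\langle\alpha_j,U_{I_j}\rangle,\qquad\zeta_j=\langle\alpha_j,w_{I_j}\rangle .
$$
By (S8), $\zeta_j\zeta_{j'}=\zeta^\circ_j\zeta^\circ_{j'}+O(\epsilon)$ for $j\ne j'$. Since $\zeta_j^\circ\asymp B$ and $|\zeta_j|\lesssim B$, we have $|\zeta_j|\asymp B$ throughout $\mathcal C$.

*Step 3: sign and scale.* In each stratum, use the second fold to average $F_1F_2F_3$ if there are three sets, and $(U_{l0}F_2,U_{l1}F_2)$ if there are two. These statistics have bounded variance by Step 1. Choose $P'\in\mathcal C$ whose expectations are within $C/\sqrt n$ of the averages. With high probability $P$ is an eligible choice. The expectations under $P$ and $P'$ then differ by $O(n^{-1/2})=O(\eta B)$, since $n^{-1/2}\le\eta^{3/2}$. We claim that
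$$
|\zeta_1-\zeta_1'|\lesssim\eta/B. \tag{S9}
$$

With three sets, Lemma 1 gives $E(F_1F_2F_3)=2\zeta_1\zeta_2\zeta_3+O(\epsilon B^2+\epsilon^3)$. The triple products under $P$ and $P'$ thus differ by $O(\eta B)$. The products $\zeta_2\zeta_3$ differ by $O(\epsilon)$ and have order $B^2$, so (S9) follows.

With two sets, Lemma 1 gives $E(U_lF_2)=-\zeta_2\delta_{lg}S(q_{lg})+O(\epsilon B^2+\epsilon^2)$. Here $|\zeta_2\delta_{lg}|\asymp B^2$, because $\|w_l\|\ge|\zeta_1|$. Lemma 2 yields $|q_{lg}-q'_{lg}|\lesssim\eta/B$ in all four strata. By (S1), $z_{lg}$ is a Lipschitz function of these probabilities and $\mu$. Hence $\|w_l-w'_l\|\lesssim\eta/B$, which gives (S9).

*Step 4: all coordinates.* Take $I=I_j$ in (S8) and multiply on the left by $\alpha_j^\top$. This gives
$$
B\,\|w_{I_j^c}-w'_{I_j^c}\|\lesssim\epsilon+B|\zeta_j-\zeta_j'| .
$$
For $j=1$, (S9) bounds the error outside $I_1$ by $O(\eta/B)$. In particular $|\zeta_2-\zeta'_2|\lesssim\eta/B$, and the case $j=2$ then bounds the error on $I_1$. Thus $\|z_g-z'_g\|\lesssim\eta/B$, which proves (S7). ∎

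### S5. Proof of Theorem 3

*Upper bound.* Take $P'\in\mathcal P_3$ from Lemma 5 and condition on the two folds that produced it. Put $D_{iy}=q_{i0y}-q_{i1y}$. Under Mechanism 3,
$$\big(a_{i0y}(m)/a_{i1y}(m)-1\big)_{m=0,1}=D_{iy}S(q_{i1y}),$$
and the same identity holds for $P'$. Lemma 2 gives
$$
|D_{iy}-D'_{iy}|+|D_{iy}|\,|q_{i1y}-q'_{i1y}|\lesssim\epsilon. \tag{S10}
$$
Write $\Delta_i=p_{i1}-p_{i0}=-D_{i0}+\mu_1b_{i1}-\mu_0b_{i0}$. Then $|\Delta_i|\lesssim|D_{i0}|+|b_{i1}|$. By (S1) and (S10), both $|\Delta_i-\Delta_i'|$ and $|\Delta_i||p_{i1}-p'_{i1}|$ are $O(\epsilon+e_i)$. Hence $|W_i-W_i'|\lesssim\epsilon+e_i$, and Lemma 5 gives
$$\theta=\sum_iW_i'b_{i1}+O(\eta).$$

Let $\mathcal I=\{i:|D'_{i0}|\ge C_1(\epsilon+|b'_{i1}|)\}$, with $C_1$ large. Apply Lemma 4 to the strata $(1,y)$ and $(0,y)$ on a third fold, and define
$$
\hat\theta=\sum_{i\in\mathcal I}W_i'(\check q_{i11}-\check q_{i10})+\sum_{i\notin\mathcal I}W'_ib'_{i1}.
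$$
For $i\notin\mathcal I$ we have $|W_i'|\lesssim\epsilon+|b_{i1}'|$. The error of the second sum is therefore at most $C\sum_i(\epsilon+|b'_{i1}|)|b_{i1}-b'_{i1}|\lesssim\eta$.

For $i\in\mathcal I$, the identity $D'_{i1}=D'_{i0}+b'_{i0}-b'_{i1}$ and (S10) give $|D_{iy}|\ge|D'_{i0}|/2$ for both $y$. Also $|W'_i|\lesssim|D'_{i0}|$. By Lemma 4, each term of the first sum has variance $O(1/n)$ and bias $O\{1/(n\epsilon)\}$. Lemma 3 and $d/(n\epsilon)=\epsilon$ bound the root mean squared error of that sum by $O(\epsilon)$.

*Lower bound.* Section S2 gives the term $\sqrt{d/n}$. For the other term, take
$$
\mu_0=\tfrac13,\quad\mu_1=\tfrac23,\quad q_{ity}=\tfrac12+(y-\tfrac12)b_i,\quad r_{ig}(m)=\frac1{4P(M_i=m\mid g)},
$$
with $b_i=0$ for $i>2$. Compare $(b_1,b_2)=(2s,s)$ with $(\sqrt2s,\sqrt2s)$. For small $s$ both laws lie in $\mathcal P_3$. By (S2), $\theta=\frac8{27}(b_1^2+b_2^2)+O(s^4)$, so the NIEs differ by order $s^2$.

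Under both laws, each $O_i$ has probabilities $(1/4,1/4,1/2)$ in every stratum. Moreover $f_g=1-\psi_{1g}\psi_{2g}$ and $\psi_{ig}=(y-\mu_t)b_i\{4h_1+O(s)\}$, with $h_1$ as in (S6). The product $b_1b_2$ is the same for both laws, so their densities differ by $O(s^3)$. The $\chi^2$ divergence is thus $O(s^6)$. Take $s=cn^{-1/6}$. ∎

*Proof of Remark 3.* In this construction, $(b_1,b_2)=(s,0)$ and $(0,0)$ both give $f_g=1$. Their observed laws agree and their NIEs differ. ∎

### S6. Proof of Theorem 4

*Upper bound over $\mathcal P_4$.* We may assume that $d\le n^{1/3}$, so $\eta\le2n^{-1/3}$. Use $\hat\theta=\theta(P')$, with $P'$ from Lemma 5. Since $e_i\lesssim|b_{i1}|+|b'_{i1}|$, that lemma gives $\sum_i e_i^2\lesssim\eta$. By (S2),
$$|\hat\theta-\theta|\lesssim n^{-1/2}+\sum_ie_i\lesssim\sqrt{d\eta}\lesssim\sqrt d\,n^{-1/6}.$$

*Lower bound over $\mathcal P_4^{\mathrm L}$.* Take $\mu_0=\mu_1=1/2$ and
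$$
(\nu_{00},\nu_{01},\nu_{10},\nu_{11})=\Big(\frac25,\frac58,\frac85,\frac52\Big),\qquad \lambda_g(s)=\Big(\frac{e^s+\nu_ge^{-s}}{e^{-s}+\nu_ge^s}\Big)^{1/2}.
$$
In stratum $g=(t,y)$, give every pair $(M_i,R_i)$ probabilities proportional to the following entries.

| | $M_i=0$ | $M_i=1$ |
|---|---|---|
| $R_i=1$ | $4$ | $\nu_g$ |
| $R_i=0$ | $4^{1-y}e^{-s}\lambda_g(s)$ | $4^{1-y}\nu_ge^{s}\lambda_g(s)$ |

This specifies $(\mu,q,r)$ and hence, through (S1), a law $P_s$. We verify three properties.

First, the odds of nonresponse are $4^{m-y}e^{(2m-1)s}\lambda_g(s)$. Inverting $\nu_g$ inverts $\lambda_g$, so $\lambda_{00}\lambda_{11}=\lambda_{01}\lambda_{10}=1$. Thus $\log\lambda_{ty}$ is additive in $t$ and $y$, and Assumption 5 holds exactly.

Second, the bottom row of the table sums to
$$4^{1-y}\{(e^s+\nu_ge^{-s})(e^{-s}+\nu_ge^s)\}^{1/2},$$
which is even in $s$. Hence $P_s$ and $P_{-s}$ give the same marginal law to each $O_i$ in every stratum.

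Third, differentiating at $s=0$ gives, up to $O(s^2)$,
$$
q_{i00}=\tfrac15+\tfrac8{35}s,\qquad q_{i01}=\tfrac15+\tfrac8{65}s,\qquad q_{i10}=\tfrac12+\tfrac4{13}s,\qquad q_{i11}=\tfrac12+\tfrac17s .
$$
By (S1), $\beta_{it}=-\frac{15}{91}s+O(s^2)$ in both arms. Therefore
$$\theta(P_s)=-\tfrac9{182}\,ds+O(ds^2).$$
At $s=0$ the response probabilities lie in $[1/5,4/5]$. It follows that $P_{\pm s}\in\mathcal P_4^{\mathrm L}$ whenever $0<ds\le c$.

Let $\psi^\pm_g$ and $f_g^\pm$ belong to $P_{\pm s}$. The function $\psi_g$ is smooth in $s$ and vanishes at $s=0$. Hence
$$\psi^\pm_g=O(s),\qquad \psi_g^-=-\psi_g^++O(s^2).$$
Apply Lemma 1 relative to the common product of marginals. Terms indexed by distinct sets $I$ are orthogonal. A term with $|I|=2$ differs between the two laws by $O(s^3)$, and a term with $|I|=k$ has size at most $k(Cs)^k$. For $ds\le c$ we obtain $f_g^\pm\ge1/2$ and
$$
\|f_g^+-f_g^-\|_{L^2}^2\lesssim d^2s^6+\sum_{k\ge3}\frac{k^2(Cds^2)^k}{k!}\lesssim d^3s^6. \tag{S11}
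$$
The observed laws therefore have $\chi^2$ divergence $O(d^3s^6)$. Take $s=c\min\{1/d,\ d^{-1/2}n^{-1/6}\}$. The two NIEs then have opposite signs and size of order $ds\asymp\min\{1,\sqrt d\,n^{-1/6}\}$. ∎

### S7. Proofs of Propositions 1 and 2

*Proposition 1.* For $P_s$, put $\Omega_g=q_{ig}/(1-q_{ig})$. The table in Section S6 gives
$$\Omega_{00}\Omega_{11}=\Omega_{01}\Omega_{10}=e^{2s}/4.$$
The log odds ratio $\Lambda$ between $M_i$ and $Y$ is therefore the same in both arms. Since $\mu_t=1/2$, expanding the logit about $1/2$ gives $\Lambda=4\beta_{it}+O(|s|^3)$.

Keep the mediator laws and response probabilities, and replace the outcome risk by $\operatorname{expit}\{\Lambda\sum_i(m_i-p_{it})\}$. The resulting law lies in $\mathcal L$. Because $\operatorname{expit}(x)=1/2+x/4+O(|x|^3)$, the NIE changes by $O(d^3|s|^3)$. The full-data $\chi^2$ divergence from $P_s$ is at most
$$Cs^6\Big[E\Big\{\sum_i(M_i-p_{iT})\Big\}^6+d\Big]\lesssim d^3s^6.$$
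Make this replacement for both $P_s$ and $P_{-s}$, with $s$ as in Section S6 and $c$ small. The NIEs remain separated by order $ds$. The triangle inequality keeps the sample laws within total variation distance $1/2$. ∎

*Proposition 2.* Take the two laws $P^\pm$ of $(T,M,Y)$ from Section S2, with $s$ as in Section S6. Give $P^+$ the response probabilities $1/2$. Give $P^-$ the response probabilities
$$r_{ig}(m)=\frac{P^+(M_i=m\mid g)}{2P^-(M_i=m\mid g)}=\tfrac12+O(s).$$
Then $P^-\in\mathcal P_4$, and each $O_i$ has the same stratum marginals under both laws. By (S1), $z^-_{ig}=-z^+_{ig}+O(s^2)$. The same relation holds for $\psi_{ig}$, whose value at $*$ is determined by its zero mean. Thus (S11) applies, and the sample laws are within total variation distance $1/2$.

Under $P^+$, a valid interval contains $ds/5$ with probability at least $0.95$ and contains $-ds/5$ with probability at least $0.45$. It therefore contains both with probability at least $0.4$. ∎

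## References

Bücker, M. (2026). The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics 39*, 1012–1041.

Evans, R. J. and V. Didelez (2015). Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*.

Imai, K., L. Keele and T. Yamamoto (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science 25*, 51–71.

Jaffe, A., B. Nadler and Y. Kluger (2015). Estimating the accuracies of multiple classifiers without labeled data. *Proceedings of AISTATS*.

Jin, Y., S. Luo, X. Wang and Z. Geng (2026). Mediation analysis with multiple mediators subject to missing not at random. arXiv:2607.27669.

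Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Li, Y., W. Miao, I. Shpitser and E. J. Tchetgen Tchetgen (2023). A self-censoring model for multivariate nonignorable nonmonotone missing data. *Biometrics 79*, 3203–3214.

Ma, T., K. A. Verchand, T. B. Berrett, T. Wang and R. J. Samworth (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Ma, W.-Q., Z. Geng and Y.-H. Hu (2003). Identification of graphical models for nonignorable nonresponse of binary outcomes in longitudinal studies. *Journal of Multivariate Analysis 87*, 24–45.

Pearl, J. (2001). Direct and indirect effects. *Proceedings of UAI*, 411–420.

Rotnitzky, A., D. R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. *Bernoulli 6*, 243–284.

Shan, J., W. Li and C. Ai (2026). Efficient nonparametric inference for mediation analysis with nonignorable missing confounders. *Journal of the American Statistical Association*.

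Song, Z. (2026). Minimax slope estimation and support recovery under weak Gaussian selection. arXiv:2610.24749.

Taguri, M., J. Featherstone and J. Cheng (2018). Causal mediation analysis with multiple causally non-ordered mediators. *Statistical Methods in Medical Research 27*, 3–19.

Verchand, K. A., A. Pensia, S. Haque and R. Kuditipudi (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, 210–268. Cambridge University Press.

Wang, Y., Y. Liu and S. Luo (2026). Selecting among missingness models for sequential outcomes with nonignorable nonresponse. arXiv:2608.09026.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics 28*, 100–113.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory 62*, 3702–3720.

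Xia, F. and K. C. G. Chan (2022). Decomposition, identification and multiply robust estimation of natural mediation effects with multiple mediators. *Biometrika 109*, 1085–1100.

Zuo, S., D. Ghosh, P. Ding and F. Yang (2025). Mediation analysis with the mediator and outcome missing not at random. *Journal of the American Statistical Association 120*, 794–804.
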